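# Rigidity of Input-Affine Systems under Exponential Incremental Input-to-State Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawano and Bullo recently characterized an incremental input-to-state stability (ISS) type estimate with an overshoot constant. We ask which input matrices are compatible with this estimate. For continuously differentiable systems $\dot x=f(t,x)+G(x)u$ on $\mathbb R^n$ with unconstrained inputs, we show that the estimate, with any rate and any overshoot, forces the columns of $G$ to commute and the kernel of $G(x)$ to be independent of $x$. A global diffeomorphism onto the product of a vector space and a contractible manifold then makes the input matrix constant. When no input is redundant, this diffeomorphism can be chosen bi-Lipschitz exactly when $G$ is uniformly injective. Uniform injectivity can fail: for every overshoot greater than one, we construct a smooth planar system that no injective Lipschitz map carries into a finite-dimensional system of the same class with overshoot one. The main tool is a theorem of Newman type, stating that a uniformly Lipschitz flow on $\mathbb R^n$ with bounded speed and a bounded orbit is stationary. Applications include an obstruction to feedback design and an exact characterization of the estimate for fully actuated time-invariant systems.

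*Key words:* Contraction Theory; Incremental Stability; Input-to-State Stability; Normal Forms; Transformation Groups.

## 1 Introduction

Contraction theory [5,8,14] estimates the distance between two trajectories from infinitesimal data. A system contracting in a norm obeys an exponential estimate with overshoot constant one. State-dependent metrics certify more systems, at the price of a larger constant. It is natural to ask what this additional freedom permits in the way the input enters the dynamics.

Kawano and Bullo [13] study an incremental ISS-type estimate with arbitrary overshoot, required for all continuous inputs. They observe that it bounds the input Jacobian. For an input-affine system, this means that the input vector fields are bounded. Sufficient conditions for incremental ISS [2] based on Riemannian metrics ask that these fields be bounded Killing fields [9]. Neither statement visibly restricts their Lie brackets or their zeros. Indeed, on a general complete Riemannian manifold, bounded Killing fields can have zeros and can fail to commute.

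This paper makes three contributions. The first and main one is a rigidity theorem. On a normed state space, the estimate of [13] forces the input vector fields of an input-affine system to commute, to have constant rank, and to be simultaneously and globally rectifiable. No curvature condition, involutivity condition, or bound on a state Jacobian is assumed. Second, we determine when the rectification can be bi-Lipschitz, and hence preserves exponential estimates. Third, we show that this can fail for every overshoot greater than one. The first two results rest on a theorem about flows, proved with the cohomology theory of torus actions. Section 2.4 discusses related work, Section 3 gives applications, and Section 4 treats discrete time. The longer proofs are collected in Section 5.

*Notation:* The state and input norms are $\|\cdot\|$ and $\|\cdot\|_{\mathcal U}$, and $|\cdot|$ is the Euclidean norm. Induced matrix norms are written in the same way. The Jacobian is $\mathsf D$, and $[g,g']:=(\mathsf Dg')g-(\mathsf Dg)g'$. The *displacement* of a map $\gamma:\mathbb R^n\to\mathbb R^n$ is
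$$\Delta(\gamma):=\sup_x\|\gamma x-x\|.$$
It satisfies $\Delta(\gamma\gamma')\le\Delta(\gamma)+\Delta(\gamma')$. A *flow* is a jointly continuous action of $\mathbb R$.

## 2 Rigidity of Input Vector Fields

### 2.1 Input Flows

Consider the system
$$\dot x=f(t,x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
where $G=[g_1\ \cdots\ g_m]$. Its solution with $x(t_0)=x_0$ is written $\phi(t,t_0,x_0,u)$.

**Assumption 1 (Regularity).** The maps $f$ and $\mathsf D_xf$ are jointly continuous, and $G$ is of class $C^1$. ◁

Let $b\in\mathbb R$, $k\ge1$, and $\ell\ge0$. The property studied in [13] is that solutions exist for all forward times and
$$\|\phi(t,t_0,y_0,v)-\phi(t,t_0,x_0,u)\|\le ke^{b(t-t_0)}\|y_0-x_0\|+k\ell\int_{t_0}^te^{b(t-\tau)}\|v(\tau)-u(\tau)\|_{\mathcal U}\,d\tau \tag{2}$$
for all $t\ge t_0$, all $x_0,y_0$, and all continuous $u,v:\mathbb R\to\mathbb R^m$. The rate $b$ may be positive.

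When $G$ is bounded, let $\Theta_w$ be the time-one map of $\dot x=G(x)w$, for $w\in\mathbb R^m$. The flow of this vector field is $s\mapsto\Theta_{sw}$. Let $\Gamma$ be the group generated by all the $\Theta_w$. Short, large inputs reproduce the elements of $\Gamma$, which gives the following lemma.

**Lemma 2 (Impulsive Inputs).** *Under Assumption 1, suppose that (2) holds. Then $\|G(x)w\|\le k\ell\|w\|_{\mathcal U}$ for all $x,w$, and every element of $\Gamma$ is $k$-Lipschitz. If $k=1$, then $G$ is constant.*

*Proof.* See Section 5.1. ∎

For $k>1$, the elements of $\Gamma$ need not be affine. The next theorem shows that they still cannot behave like rotations.

**Theorem 3 (Flows of Bounded Displacement).** *Let $(\theta_s)_{s\in\mathbb R}$ be a flow on $\mathbb R^n$ such that every $\theta_s$ is $k$-Lipschitz and $\sup_{|s|\le s_0}\Delta(\theta_s)<\infty$ for some $s_0>0$. If one orbit is bounded, then $\theta_s$ is the identity for all $s$.*

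*Proof.* See Section 5.2. ∎

For a periodic flow, this follows from Newman's theorem [17]. The difficulty is the quasi-periodic case, where a bound on the speed gives no immediate uniform bound on the diameters of the orbits.

### 2.2 Main Results

**Theorem 4 (Rigidity and Global Normal Form).** *Under Assumption 1, suppose that (2) holds for some $b,k,\ell$. Let $r:=\operatorname{rank}G(0)$. Then:*

*(i) (Commutativity) $[g_i,g_j]\equiv0$ for all $i,j$.*

*(ii) (Constant Kernel) $\ker G(x)$ does not depend on $x$. In particular, each $g_i$ vanishes either everywhere or nowhere.*

*(iii) (Normal Form) There are a contractible $C^1$ submanifold $M\subset\mathbb R^n$ of dimension $n-r$, closed as a subset, and a $C^1$ diffeomorphism $\Phi:\mathbb R^n\to\mathbb R^r\times M$ such that $(z,y)=\Phi(x)$ transforms (1) into*
$$\dot z=F_1(t,z,y)+Bu,\qquad \dot y=F_2(t,z,y), \tag{3}$$
*where $B\in\mathbb R^{r\times m}$ is constant and has rank $r$.*

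*Proof.* See Section 5.3. ∎

By item (ii), redundant inputs can be discarded, so that $r=m$. Exponential estimates are preserved by bi-Lipschitz changes of coordinates, but not by general diffeomorphisms. We therefore determine when $\Phi$ can be bi-Lipschitz.

**Theorem 5 (Bi-Lipschitz Normal Form).** *Under the hypotheses of Theorem 4, let $r=m\ge1$. The following properties are equivalent:*

*(a) (Uniform Injectivity) There is $c>0$ such that $\|G(x)w\|\ge c\|w\|_{\mathcal U}$ for all $x,w$.*

*(b) (Linear Escape) There is $c>0$ such that $\|\Theta_wx-x\|\ge c\|w\|_{\mathcal U}$ for all $x,w$.*

*(c) (Bi-Lipschitz Rectification) $M$ and $\Phi$ can be chosen so that $\Phi$ is bi-Lipschitz, where $M$ carries the distance of $\mathbb R^n$.*

*When they hold, this $M$ is homeomorphic to $\mathbb R^{n-m}$. If $n-m\ne4$, it is $C^1$-diffeomorphic to $\mathbb R^{n-m}$.*

*Proof.* See Section 5.4. ∎

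**Theorem 6 (Irremovable Overshoot).** *For every $k>1$ and $b<0$, there is a smooth system $\dot x=f(x)+g(x)u$ with $n=2$ and $m=1$ that satisfies (2) in Euclidean norms with constants $b$, $k$, and $\ell=1$, and for which $g\not\equiv0$ and $\inf_x|g(x)|=0$.*

*No injective, globally Lipschitz map $\mathbb R^2\to\mathbb R^N$ sends its solutions to solutions, under the same inputs, of a system of the form (1) satisfying Assumption 1 and (2) with overshoot one. This holds for every dimension $N$, norm, rate, and input gain of the second system.*

*Proof.* See Section 5.5. ∎

$$\boxed{(2)\text{ with }k=1}\Longrightarrow\boxed{G\text{ constant}}\qquad\qquad\boxed{(2)}\Longrightarrow\boxed{\text{(i), (ii), (iii)}}$$
$$\text{under (2) with }r=m:\qquad\boxed{\text{(a)}}\Longleftrightarrow\boxed{\text{(b)}}\Longleftrightarrow\boxed{\text{(c)}}$$

*Fig. 1. Summary of Lemma 2 and Theorems 4 and 5. By Theorem 6, properties (a)–(c) can fail for every $k>1$.*

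**Remark 7 (Role of the Hypotheses).** Items (i) and (ii) both fail if any one of three features of (2) is removed.

- *The input term.* The system $\dot x=-x+u\times x$ on $\mathbb R^3$ satisfies (2) for $v=u$, with $k=1$ and $b=-1$.
- *Unconstrained inputs.* For any compactly supported $C^1$ matrix $G$, the system $\dot x=-2x+G(x)u$ satisfies (2) with $k=1$ and $b=-1$ if the inputs are confined to a small ball.
- *The normed state space.* For the complete metric $(1+|x|^2)^{-1}I_3$, the rotation fields are bounded Killing fields. Hence $\dot x=u\times x$ satisfies the analogue of (2) in the Riemannian distance, with $b=0$ and $k=\ell=1$.

We leave open whether $M$ must be Euclidean when (a) fails and $n-r\ge3$. We also do not claim that the identification of $M$ with $\mathbb R^{n-m}$ in Theorem 5 is bi-Lipschitz. ◁

### 2.3 Non-Exponential Estimates

Apart from the bound on $G$, the proof of Theorem 4 uses the linear form of (2) only to invoke the Lipschitz case of the Hilbert–Smith conjecture [21]. Let $\mathrm{HS}(n)$ be the statement that every second countable, locally compact group acting continuously and faithfully on $\mathbb R^n$ is a Lie group. This is a published theorem for $n\le3$; see [20]. The recent preprint [18] announces a proof for all $n$. We keep it as an explicit hypothesis in the next theorem and use it nowhere else.

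**Theorem 8 (General Incremental Stability).** *Suppose that $\mathrm{HS}(n)$ and Assumption 1 hold, that (1) is forward complete, and that $G$ is bounded. Suppose that, for some $\alpha\in\mathcal K_\infty$,*
$$\|\phi(t,0,y_0,u)-\phi(t,0,x_0,u)\|\le\alpha(\|y_0-x_0\|)$$
*for all $t\in[0,1]$, all $x_0,y_0$, and all continuous $u$. Then items (i)–(iii) of Theorem 4 hold.*

*Proof.* See Section 5.3. ∎

The displayed bound holds for every system that is incrementally ISS in the sense of [2] with input set $\mathbb R^m$.

### 2.4 Comparative Analyses

*Control systems (Theorems 4, 5, and 8):*

- The bound on $G$ in Lemma 2 is a special case of a result in [13]. That paper does not consider brackets, rank, or normal forms.
- The Killing property of the input fields is part of sufficient conditions in [9,15]. Corollary 9 below shows that bounded fields with this property, for a uniformly bounded and uniformly positive metric, are always globally rectifiable.
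- Duvall and Sontag [7, Theorem 2] use large inputs to show that a metric in which $\dot x=f(x)+u$ contracts for all constant $u$ must be constant. Lemma 2 uses large inputs in the same spirit. In [7] the input matrix is given and the metric is constrained, whereas here the structure of the input matrix is the conclusion.
- Commutativity is a standard hypothesis in impulsive control [4]. Theorem 4 derives it from a stability estimate.

*Geometry (Theorems 3 and 6):*

- Bounded isometries and bounded Killing fields are studied under curvature assumptions in [26], and through Lie theory in [24,27]. The use of a compact Lie algebra in Section 5.3 follows the idea of [24,27]. Those results allow a noncommutative compact part, which Theorem 3 excludes in our setting.
- Averaging over orbits is the classical device behind Newman's theorem [6,17]. We apply it to the fixed set of a subtorus, which need not be a manifold. A large-scale Smith theory for tame actions of finite $p$-groups is developed in [11]. We are not aware of an earlier proof of Theorem 3 for non-periodic flows.
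- The geometric idea of Theorem 6 is to conjugate translations along a snowflake curve. It goes back to Tukia [25]; see also Mayer [16] and the parametrizations of Grushin planes in [22]. We give a smooth large-scale construction and equip it with a contracting drift.

## 3 Applications

### 3.1 Killing Conditions

**Corollary 9 (Bounded Killing Fields).** *Let $P(x)$ be a $C^1$ Riemannian metric on $\mathbb R^n$ with $p_1I_n\preceq P(x)\preceq p_2I_n$, where $p_1>0$. If the columns of $G$ are bounded $C^1$ Killing fields of $P$, then items (i)–(iii) of Theorem 4 hold.*

*Proof.* Every element of $\Gamma$ preserves $P$, so it is $\sqrt{p_2/p_1}$-Lipschitz in the Euclidean norm. Section 5.3 uses only this and the boundedness of $G$. ∎

### 3.2 An Obstruction to Feedback Design

Consider a plant with actuator disturbance $v$ and a $C^1$ dynamic state feedback:
$$\dot x=f(t,x)+G(x)\bigl(\varphi(t,x,\xi)+v\bigr),\qquad\dot\xi=\eta(t,x,\xi),\qquad\xi\in\mathbb R^p.$$

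**Corollary 10 (Feedback Obstruction).** *Under Assumption 1, suppose that $G$ violates item (i) or (ii) of Theorem 4. Then no such feedback makes the closed loop satisfy (2) with input $v$, for any constants, any norms, and any time-independent global $C^2$ coordinates on $\mathbb R^{n+p}$.*

*Proof.* The closed-loop input fields are $(g_i,0)$. They violate the same item, and both items are invariant under $C^2$ diffeomorphisms. ∎

For example, a single zero of an input field that does not vanish identically rules out (2), however strong the feedback is.

### 3.3 Fully Actuated Systems

For fully actuated systems, the overshoot comes entirely from the choice of coordinates and norm. The necessary and the sufficient conditions of [13] differ by a factor $k$ in the input gain. The following characterization has no such gap.

**Corollary 11 (Exact Characterization).** *Under Assumption 1, let $m=n$, let $f$ be independent of $t$, and let $G$ be invertible at one point. Then (2) holds with constants $b,k,\ell$ if and only if there are a $C^2$ diffeomorphism $h$ of $\mathbb R^n$ with $\mathsf Dh\,G=I_n$ and a norm $\|\cdot\|_*$ such that, for all $x,z,w$,*
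$$\|G(x)w\|\le\|w\|_*\le k\|G(x)w\|,\qquad\|w\|_*\le k\ell\|w\|_{\mathcal U},\qquad\mu_*(\mathsf DF(z))\le b. \tag{4}$$
*Here $F:=(\mathsf Dh\,f)\circ h^{-1}$, and $\mu_*$ is the logarithmic norm of $\|\cdot\|_*$.*

*Proof.* See Section 5.6. ∎

## 4 Discrete-Time Case

In discrete time, the question has an immediate answer. For $x(t+1)=f(t,x)+G(x)u$, one step of the estimate in [13], with growth factor $b>0$ and equal inputs, gives
$$\|f(t,y)-f(t,x)+(G(y)-G(x))u\|\le kb\|y-x\|$$
for all $u\in\mathbb R^m$. Hence $G(y)=G(x)$, for every $k$. Nonconstant input matrices, including the one in Theorem 6, therefore occur only in continuous time.

## 5 Proofs

### 5.1 Proof of Lemma 2

In (2), take $y_0=x_0$, $u\equiv0$, and $v\equiv w$. Dividing by $t-t_0$ and letting $t\to t_0$ gives the bound on $G$.

Since $\Theta_w^{-1}=\Theta_{-w}$, every $\gamma\in\Gamma$ has the form $\Theta_{w_q}\cdots\Theta_{w_1}$. Choose continuous functions $a_j\ge0$ of integral one, supported in $((j-1)/q,j/q)$. Put
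$$a(s):=\sum_ja_j(s)w_j,\qquad u_\varepsilon(t):=\varepsilon^{-1}a(t/\varepsilon).$$
The curve $s\mapsto\phi(\varepsilon s,0,x,u_\varepsilon)$ solves $\xi'=\varepsilon f(\varepsilon s,\xi)+G(\xi)a(s)$. For $\varepsilon=0$, the solution of this equation exists on $[0,1]$ and ends at $\gamma x$. Continuous dependence on parameters gives
$$\lim_{\varepsilon\to0^+}\phi(\varepsilon,0,x,u_\varepsilon)=\gamma x. \tag{5}$$
This limit requires only Assumption 1 and the boundedness of $G$. Combining it with (2) for $u=v=u_\varepsilon$ shows that $\gamma$ is $k$-Lipschitz.

If $k=1$, each $\Theta_w$ is a surjective isometry, hence affine by the Mazur–Ulam theorem. An affine map of finite displacement is a translation. Thus $G(x)w=\partial_s\Theta_{sw}x|_{s=0}$ does not depend on $x$. ∎

### 5.2 Proof of Theorem 3

To cover Theorem 8 as well, we work with groups of homeomorphisms all of whose elements satisfy
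$$\|\gamma x-\gamma y\|\le\alpha(\|x-y\|). \tag{6}$$
Here either $\alpha(s)=ks$, or $\alpha\in\mathcal K_\infty$ and $\mathrm{HS}(n)$ holds. We prove Theorem 3 with (6) in place of the Lipschitz bound. Taking $\gamma$ to be the identity shows that $\alpha(s)\ge s$.

Cohomology is Čech cohomology with rational coefficients, and $H_c^*$ denotes compact supports. If a torus $T$ acts on a locally compact space $Y$, write $\mathcal H_T^*(Y)$ for the Borel equivariant cohomology of the pair $(Y\cup\{\infty\},\infty)$. We use three published results. The last two are applied to $S^n=\mathbb R^n\cup\{\infty\}$ and its closed invariant subsets.

**(F1)** [21] A locally compact group acting continuously and faithfully on $\mathbb R^n$ by Lipschitz homeomorphisms is a Lie group.

**(F2)** (Smith theory and Borel's formula [3, Chapters IV and XIII].) Let a torus $T$ act continuously on $\mathbb R^n$. For each subtorus $K$, the space $H_c^*(\operatorname{Fix}K)$ is one-dimensional and concentrated in a single degree $n(K)$. Moreover,
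$$n-n(T)=\sum_K\bigl(n(K)-n(T)\bigr),$$
where the sum is over the subtori of codimension one.

**(F3)** (Localization [12, Chapter III].) For a closed $T$-invariant set $Y\subset\mathbb R^n$, the kernel of the restriction $\mathcal H_T^*(Y)\to\mathcal H_T^*(Y\cap\operatorname{Fix}T)$ is a torsion module over $H^*(BT)$.

Suppose that $H_c^*(Y)$ is one-dimensional and concentrated in degree $q$. The spectral sequence of the Borel construction then has one row, so $\mathcal H_T^*(Y)$ is free on one generator of degree $q$. In that case, the restriction in (F3) is injective.

**Lemma 12 (Closure).** *Let $\Gamma_0$ be a group of homeomorphisms satisfying (6). Its closure $\bar\Gamma_0$ in the compact-open topology is a Lie group whose elements satisfy (6). The sets $\{\gamma\in\bar\Gamma_0:\|\gamma0\|\le R\}$ are compact.*

*Proof.* Inequality (6) passes to limits, and $\|\gamma^{-1}0\|\le\alpha(\|\gamma0\|)$. The Arzelà–Ascoli theorem, applied to $\gamma$ and $\gamma^{-1}$ together, gives the compactness claim. Thus $\bar\Gamma_0$ is locally compact and second countable. Now apply (F1) or $\mathrm{HS}(n)$. ∎

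Let $T$ be the closure of $\{\theta_s\}$. By (6), the orbit of $0$ is bounded. Hence $T$ is a compact connected abelian Lie group, that is, a torus. Suppose that it is nontrivial.

**Step 1: A fixed set on which the flow is periodic.** Put $Y_0:=\operatorname{Fix}T$. The set $Y_0\cup\{\infty\}$ is a proper closed subset of $S^n$, so $n(T)<n$. By (F2), there is a subtorus $K$ of codimension one with $q:=n(K)>n(T)$. Put $Y:=\operatorname{Fix}K$. This set is nonempty, closed, and $T$-invariant, and $H_c^q(Y_0)=0$.

The homomorphism $s\mapsto\theta_sK$ has dense image in the circle $T/K$. It is therefore onto and periodic, with some period $s_1>0$. For $y\in Y$, we thus have $Ty=\{\theta_sy:0\le s\le s_1\}$. By subadditivity,
$$D:=\sup_{0\le s\le s_1}\Delta(\theta_s)<\infty.$$
Let $N:=\{x:\operatorname{dist}(x,Y)\le D\}$, and let $\iota:Y\to N$ be the inclusion. We show that $\iota^*:H_c^q(N)\to H_c^q(Y)$ is both zero and nonzero.

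**Step 2: The map $\iota^*$ is zero.** For $y\in Y$, the Haar average $\int_T\gamma y\,d\gamma$ lies within distance $D$ of $y$. It defines a proper map $Y\to N$ that factors through the orbit map $\pi:Y\to Y/T$. Straight segments give a proper homotopy in $N$ from this map to $\iota$. It therefore suffices to show that $\pi^*:H_c^q(Y/T)\to H_c^q(Y)$ is zero.

Let $\zeta\in H_c^q(Y/T)$. Let $\hat\zeta\in\mathcal H_T^q(Y)$ be its pullback under the projection of the Borel construction to the orbit space. The restriction of $\hat\zeta$ to $Y_0$ is the pullback of $\zeta|_{Y_0}\in H_c^q(Y_0)=0$. Injectivity in (F3) gives $\hat\zeta=0$. Restricting to a fiber of the Borel construction gives $\pi^*\zeta=0$.

**Step 3: An equivariant extension.** Let $E:=(S^{2n+3})^{\dim K}$ carry the standard free action of $K$, and put $\bar E:=E/K$. If $K$ is trivial, $E$ is a point. We construct a continuous map $\sigma:E\times\mathbb R^n\to\mathbb R^n$ and a function $\beta\in\mathcal K_\infty$ such that
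$$\sigma(\gamma e,x)=\gamma\sigma(e,x),\qquad\|\sigma(e,x)-y\|\le\beta(\|x-y\|) \tag{7}$$
for all $\gamma\in K$, $e\in E$, $x\in\mathbb R^n$, and $y\in Y$.

Cover $E$ by invariant open sets $E_1,\dots,E_p$ on which the bundle $E\to\bar E$ is trivial. There are then equivariant maps $\kappa_i:E_i\to K$. Take an invariant partition of unity $(\lambda_i)$ with $\operatorname{supp}\lambda_i\subset E_i$, and put $\Lambda_i:=\lambda_1+\dots+\lambda_i$ and $\Lambda_0:=0$. Define $\sigma_i$ inductively on $\{\Lambda_i>0\}\times\mathbb R^n$. Outside $\operatorname{supp}\lambda_i$, set $\sigma_i:=\sigma_{i-1}$. On $E_i$, set
$$\sigma_i(e,x):=\kappa_i(e)\left(\frac{\Lambda_{i-1}(e)}{\Lambda_i(e)}\,\kappa_i(e)^{-1}\bigl(\sigma_{i-1}(e,x)\bigr)+\frac{\lambda_i(e)}{\Lambda_i(e)}\,x\right),$$
where the first summand is read as zero if $\Lambda_{i-1}(e)=0$. The two definitions agree on their overlap.

The expression in the large parentheses is $K$-invariant in $e$, so $\sigma_i$ is equivariant. The group $K$ fixes every $y\in Y$, and balls are convex. Hence (6) gives, by induction,
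$$\|\sigma_i(e,x)-y\|\le\alpha^{\circ2i}(\|x-y\|),$$
where $\alpha^{\circ j}$ is the $j$-th iterate. In particular, $\sigma_{i-1}$ is bounded when $x$ is bounded, which gives continuity of $\sigma_i$ at points where $\Lambda_{i-1}=0$. The map $\sigma:=\sigma_p$ satisfies (7).

**Step 4: The map $\iota^*$ is nonzero.** Apply (F3) to the action of $K$ on $\mathbb R^n$. It shows that $\mathcal H_K^n(\mathbb R^n)\to\mathcal H_K^n(Y)$ is nonzero. The space $E$ is $(2n+2)$-connected, so it may replace the universal $K$-space in degree $n$. Thus the restriction
$$H_c^n(E\times_K\mathbb R^n)\longrightarrow H_c^n(\bar E\times Y) \tag{8}$$
is nonzero.

By (7), the formula $([e],x)\mapsto[e,\sigma(e,x)]$ defines a map $\bar E\times N\to E\times_K\mathbb R^n$. It extends the inclusion of $\bar E\times Y$, because $\sigma(e,y)=y$ on $Y$. It is proper, because $\|\sigma(e,x)-x\|\le\beta(D)+D$ on $N$. Hence (8) factors through $(\mathrm{id}\times\iota)^*$. By the Künneth formula, $\iota^*$ is nonzero in some degree. That degree must be $q$, contradicting Step 2. Therefore $T$ is trivial. ∎

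### 5.3 Proof of Theorems 4 and 8

In both cases, $\|G(x)w\|\le L\|w\|_{\mathcal U}$ for some $L$, and $\Gamma$ satisfies (6) by Lemma 2 or by (5). The group $\Gamma$ is path connected, so $\bar\Gamma$ is a connected Lie group by Lemma 12. Write $\Theta_{sw}=\exp(sX_w)$, with $X_w$ in its Lie algebra, and fix a norm on that algebra.

**Step 1: Commutativity.** For every $\gamma\in\bar\Gamma$, inequality (6) gives
$$\Delta\bigl(\exp(s\operatorname{Ad}(\gamma)X_w)\bigr)=\Delta(\gamma\Theta_{sw}\gamma^{-1})\le\alpha(L|s|\|w\|_{\mathcal U}). \tag{9}$$
It follows that the adjoint orbit of $X_w$ is bounded. Otherwise, it contains elements $Z_j$ with $|Z_j|\to\infty$ and $Z_j/|Z_j|\to Z\ne0$. By (9), $\exp(sZ)=\lim_j\exp(sZ_j/|Z_j|)$ is then the identity for every $s$, which is impossible.

Let $\mathfrak b$ be the span of all the $\operatorname{Ad}(\gamma)X_w$. This is an ideal on which $\operatorname{Ad}(\bar\Gamma)$ acts as a bounded linear group. It therefore has an invariant inner product, so it is a compact Lie algebra. Consequently, $[\mathfrak b,\mathfrak b]$ is compact semisimple. By Weyl's theorem, the corresponding connected subgroup is compact.

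Let $X\in[\mathfrak b,\mathfrak b]$. The flow $\exp(sX)$ then has bounded orbits. Choose a basis $X_1,\dots,X_d$ of $\mathfrak b$ among the elements $\operatorname{Ad}(\gamma)X_w$. Canonical coordinates of the second kind give, for sufficiently small $|s|$,
$$\exp(sX)=\exp(t_1(s)X_1)\cdots\exp(t_d(s)X_d),\qquad|t_i(s)|\le1.$$
By (9), these maps have uniformly bounded displacement. Section 5.2 gives $X=0$.

Thus $\mathfrak b$ is abelian, and the maps $\Theta_w$ commute. Differentiating $\Theta_v\Theta_{sw}=\Theta_{sw}\Theta_v$ at $s=0$ gives
$$\mathsf D\Theta_v(x)G(x)=G(\Theta_vx). \tag{10}$$
Differentiating (10) at $v=0$ gives item (i). Also, (10) shows that $s\mapsto\Theta_{sv}\Theta_{sw}x$ solves $\xi'=G(\xi)(v+w)$. Hence $\Theta_{v+w}=\Theta_v\Theta_w$.

**Step 2: Constant kernel.** If $G(x_0)w=0$, the flow $\Theta_{sw}$ has a fixed point. It is stationary by Section 5.2, so $Gw\equiv0$. This proves item (ii).

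Choose $B\in\mathbb R^{r\times m}$ with $\ker B=\ker G(0)$, and let $B^+$ be a right inverse. Then $G=(GB^+)B$. Replacing $G$ by $GB^+$, we may assume that $r=m$. The case $r=0$ is trivial.

**Step 3: Properness.** Being connected and abelian, $\bar\Gamma$ is the product of a vector space and a torus. The vector component of $\Theta_w$ is linear in $w$. If it vanishes, the flow $\Theta_{sw}$ stays in the torus and has bounded orbits. It is then stationary, so $w=0$. This linear map is therefore injective. Lemma 12 and (6) now give
$$\|\Theta_wx\|\to\infty\quad\text{as }|w|\to\infty,\text{ locally uniformly in }x. \tag{11}$$

**Step 4: Normal form.** We use the standard averaging method for proper actions; compare [19]. The function $\rho(x):=\min_w\|\Theta_wx\|$ is constant on orbits, and it is continuous by (6). The open set $\{x:\|x\|<\rho(x)+1\}$ meets every orbit. Let $\chi\ge0$ be smooth and positive exactly on this set. Define
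$$Z(x):=\int_{\mathbb R^m}\chi(\Theta_wx)\,dw,\qquad h(x):=-\frac1{Z(x)}\int_{\mathbb R^m}w\,\chi(\Theta_wx)\,dw. \tag{12}$$
By (11), the integrands have compact support in $w$, locally uniformly in $x$. Also $Z>0$, so $h$ is $C^1$. A change of variables gives
$$h(\Theta_vx)=h(x)+v,\qquad\text{hence}\qquad\mathsf Dh\,G=I_m. \tag{13}$$

Thus $M:=h^{-1}(0)$ is a $C^1$ submanifold of dimension $n-m$. The map $\Pi(x):=\Theta_{-h(x)}x$ retracts $\mathbb R^n$ onto $M$, so $M$ is contractible. The map $\Phi:=(h,\Pi)$ has the $C^1$ inverse $(z,y)\mapsto\Theta_zy$. It turns $\Theta_w$ into $(z,y)\mapsto(z+w,y)$, which gives (3). ∎

### 5.4 Proof of Theorem 5

We use Euclidean norms and adjust $k$ and $L$ so that
$$|\Theta_vx-\Theta_wy|\le k|x-y|+L|v-w|. \tag{14}$$
The letter $C$ denotes constants depending only on the system.

**(a) ⟹ (b).** The metric $d(x,y):=\sup_w|\Theta_wx-\Theta_wy|$ is $\Gamma$-invariant and lies between $|x-y|$ and $k|x-y|$. By subadditivity,
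$$\nu(w):=\lim_{s\to\infty}\frac{d(\Theta_{sw}x,x)}s=\inf_{s>0}\frac{d(\Theta_{sw}x,x)}s$$
exists. The limit is independent of $x$, and $\nu$ is a seminorm. Since $\nu(w)\le k|\Theta_wx-x|$, it suffices to show that $\nu$ is a norm.

Suppose that $\nu(w)=0$ for some $w\ne0$. The rescaled flows
$$\theta_s^Rx:=R^{-1}\Theta_{Rsw}(Rx)$$
are generated by $g^R(x):=G(Rx)w$. They are $k$-Lipschitz in $x$ and $L|w|$-Lipschitz in $s$. Along some sequence $R\to\infty$, they converge locally uniformly to a flow with the same bounds. This flow fixes $0$, since $\nu(w)=0$. By Theorem 3, it is stationary.

The $C^1$ maps $\Psi^R(x):=\int_0^1\theta_s^Rx\,ds$ are $k$-Lipschitz and converge locally uniformly to the identity along this sequence. By (10),
$$\mathsf D\Psi^R(x)g^R(x)=\int_0^1g^R(\theta_s^Rx)\,ds=\theta_1^Rx-x\longrightarrow0$$
uniformly on the closed unit ball. By (a), $|g^R|$ is bounded below independently of $R$. Hence $\det\mathsf D\Psi^R\to0$ uniformly on that ball, and the volume of its image tends to zero. For large $R$, however, Brouwer's theorem applied to $x\mapsto p+x-\Psi^R(x)$ shows that the image contains every $p$ with $|p|\le1/2$. This is a contradiction.

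**(b) ⟹ (c).** Put $\langle x\rangle:=(1+|x|^2)^{1/2}$, and use $\chi(x):=\langle x\rangle^{-m-2}$ in (12). By (b), the integrals and their first derivatives converge locally uniformly. Thus $h$ is $C^1$, satisfies (13), and has derivative
$$\mathsf Dh(x)=-\frac1{Z(x)}\int\bigl(w+h(x)\bigr)\,\mathsf D\chi(\Theta_wx)\,\mathsf D\Theta_w(x)\,dw.$$

Suppose first that $x$ has minimal norm on its orbit. Then
$$|x|\le|\Theta_wx|\le|x|+L|w|,\qquad c|w|\le2|\Theta_wx|.$$
Hence $\langle\Theta_wx\rangle$ is uniformly comparable to $\langle x\rangle+|w|$. Substituting $w=\langle x\rangle w'$ in (12) gives $|h(x)|\le C\langle x\rangle$. Therefore $|w+h(x)|\le C\langle\Theta_wx\rangle$. Since $|\mathsf D\chi(\xi)|\le C\chi(\xi)/\langle\xi\rangle$ and $|\mathsf D\Theta_w|\le k$, we obtain $|\mathsf Dh(x)|\le C$.

At every other point of the orbit, (13) gives $|\mathsf Dh|\le kC$. Thus $h$ is Lipschitz. By (14), so are $\Pi$, $\Phi$, and $\Phi^{-1}$.

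**(c) ⟹ (a).** This follows from $\mathsf D\Phi(x)G(x)w=(Bw,0)$, since $B$ is invertible.

**Topology of $M$.** A contractible manifold without boundary of dimension at most two is Euclidean. In dimension at least three, it is homeomorphic to Euclidean space if it is simply connected at infinity. This is due to Stallings [23] in dimension at least five, Freedman in dimension four, and Edwards, Wall, and Perelman in dimension three; see [10]. Euclidean space has a unique differentiable structure outside dimension four. It therefore remains to prove that, for $n-m\ge3$, loops far out in $M$ contract far out in $M$.

Fix $y_0\in M$, and let $O$ be its orbit. Since $\Pi(O)=\{y_0\}$, we have
$$k^{-1}\operatorname{dist}(x,O)\le|\Pi(x)-y_0|\le C\operatorname{dist}(x,O).$$
By applying the retraction $\Pi$, it suffices to prove the following claim. For each $\rho>0$ there is $a\ge\rho$ such that every loop at distance greater than $\rho+2a$ from $O$ contracts in $\mathbb R^n$ at distance greater than $\rho$ from $O$.

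Extend the loop to a continuous map on a square. Triangulate the square by a grid with parallel diagonals, so finely that each triangle has image of diameter at most $a$. Move the image of each vertex by an independent uniform random vector in the ball of radius $a$, and extend affinely. The new map is within $2a$ of the old one.

For each triangle, choose $C(a/\rho)^2$ fixed barycentric combinations of its vertices that always form a $\rho$-net of its new image. Each such random point lies in a fixed ball of radius $2a$. Its density is at most $Ca^{-n}$, because one of its weights is at least $1/3$. By (b) and (14), the part of this ball within $2\rho$ of $O$ has volume at most $C(a/\rho)^m\rho^n$. The probability that the triangle comes within $\rho$ of $O$ is therefore at most
$$C(\rho/a)^{n-m-2}.$$

This event is independent of the events for all triangles except the at most twelve others that share a vertex with it. Choose $a$ so large that the probability is at most $1/(13e)$. By the Lovász local lemma [1], some outcome avoids all these events. Straight segments join its boundary to the original loop at distance greater than $\rho$ from $O$. This proves the claim. ∎

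### 5.5 Proof of Theorem 6

**Step 1: One corrugation.** Let $\vartheta\not\equiv0$ be smooth, odd, $1$-periodic, and zero near $0$. For small $\varepsilon>0$, put
$$c(z):=\int_0^z\bigl(\cos\varepsilon\vartheta(s),\sin\varepsilon\vartheta(s)\bigr)\,ds,\qquad\mathbf n(z):=\bigl(-\sin\varepsilon\vartheta(z),\cos\varepsilon\vartheta(z)\bigr).$$
Let $a:=\int_0^1\cos\varepsilon\vartheta(s)\,ds<1$ and $A:=\operatorname{diag}(a,1)$. Then $c(z+1)=c(z)+(a,0)$. Take a smooth function $\eta$ equal to one near $0$ and zero outside $(-1,1)$. Define
$$Q(z,y):=A(z,y)+\eta(y)\bigl[c(z)+y\mathbf n(z)-A(z,y)\bigr].$$

The bracket is periodic in $z$ and is $O(\varepsilon)$ in $C^2$ on $|y|\le1$. Given $\delta\in(0,1/4]$, choose $\varepsilon$ so that $|\mathsf DQ-I_2|\le\delta$ and $\mathsf DQ$ is $\delta$-Lipschitz. Then $a\ge1-\delta$, and $Q$ is a diffeomorphism with the following properties:

- $Q$ is the identity near the origin.
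- $Q=A$ on $|y|\ge1$, so $Q$ preserves the strip $|y|<1$.
- $\mathsf DQ(z,0)$ is a rotation for every $z$.

**Step 2: Composition over scales.** Put $R_0:=0$. For $j\ge1$, put
$$R_j:=2^{j^2},\qquad Q_j:=R_jQ(\cdot/R_j),\qquad S_j:=Q_j\circ\dots\circ Q_1.$$
We have $|S_{j-1}(p)|\le2^{j-1}|p|$, and $Q_j$ is the identity on a ball of radius proportional to $R_j$. Thus $S_j$ is eventually independent of $j$ on each bounded set. The same holds for $S_j^{-1}=Q_1^{-1}\circ\dots\circ Q_j^{-1}$. The limit $S$ is a smooth diffeomorphism of $\mathbb R^2$.

Let $R_{i-1}\le|y|<R_i$, and apply the chain rule at $(z,y)$. The factors with $j<i$ equal $A$. The factor with $j=i$ is within $\delta$ of $I_2$. For $j>i$, the argument of $Q_j$ lies in the strip of half-width $R_{j-1}$, so that factor is within $\delta R_{j-1}/R_j$ of a rotation. Since $\sum_jR_{j-1}/R_j\le1$,
$$\mathsf DS(z,y)=JA^{i-1},\qquad\text{with the singular values of }J\text{ in }[1-2\delta,e^{2\delta}].$$

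Define a continuous even function $\omega$ by setting $\omega=1$ on $[0,1]$ and $\omega(R_i)=a^i$, and interpolating $\ln\omega$ linearly in $\ln|y|$. The slopes lie in $[-1,0]$. Hence
$$0<\omega\le1,\qquad\omega(e^{-s}y)\le e^s\omega(y)\ \ (s\ge0),\qquad\lim_{|y|\to\infty}\omega(y)=0. \tag{15}$$
With $V:=|(\omega(y)\delta z,\delta y)|$, we obtain
$$\lambda^{-1}V\le|\mathsf DS(z,y)(\delta z,\delta y)|\le\lambda V,\qquad\lambda:=\max\left\{\frac1{1-2\delta},\frac{e^{2\delta}}{1-\delta}\right\}. \tag{16}$$
Choose $\delta$ so that $\lambda^2\le k$.

**Step 3: The system.** Let $\dot x=f(x)+g(x)u$ be the image under $x=S(z,y)$ of
$$\dot z=2bz+u,\qquad\dot y=by.$$
Solving the variational equations of this linear system and using (15) gives
$$V(t)\le e^{b(t-t_0)}V(t_0)+\int_{t_0}^te^{b(t-\tau)}|\delta u(\tau)|\,d\tau.$$
By (16), $|\delta x|$ satisfies the same inequality with the right-hand side multiplied by $k$. Integrating along the segment from $(x_0,u)$ to $(y_0,v)$, as in [13], gives (2) with $\ell=1$. Moreover, $0<|g(S(z,y))|\le\lambda\omega(y)$, so $\inf|g|=0$.

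Suppose that a map $\Xi$ as in the statement exists. By Lemma 2, the second system has a constant input vector $\bar g$. Applying (5) to both systems gives $\Xi(\Theta_sx)=\Xi(x)+s\bar g$. Dividing by $s$ and letting $s\to0$ yields $|\bar g|\le\operatorname{Lip}(\Xi)|g(x)|$ for every $x$. Thus $\bar g=0$. Injectivity of $\Xi$ then gives $\Theta_sx=x$ for all $s,x$, contradicting $g\not\equiv0$. ∎

### 5.6 Proof of Corollary 11

**Sufficiency.** Integrating the first condition of (4) along segments gives
$$\|x-y\|\le\|h(x)-h(y)\|_*\le k\|x-y\|.$$
In the coordinate $z=h(x)$, the system is $\dot z=F(z)+u$. For two solutions $z,z'$ with inputs $u,v$, the logarithmic norm estimate [5] gives
$$\|z'(t)-z(t)\|_*\le e^{b(t-t_0)}\|z'(t_0)-z(t_0)\|_*+\int_{t_0}^te^{b(t-\tau)}\|v(\tau)-u(\tau)\|_*\,d\tau.$$
Comparison with the constant solution $z=0$, $u=-F(0)$ gives forward completeness. The second condition of (4) then yields (2).

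**Necessity.** By Theorem 4, $r=n$ and $M$ is a point. Thus $h$ in (13) is a diffeomorphism. It is $C^2$ because $\mathsf Dh=G^{-1}$.

By approximation in $L^1$, estimate (2) extends to piecewise continuous inputs. Following [13], define
$$W(x,y):=\sup_{t\ge0,\ u}e^{-bt}\|\phi(t,0,x,u)-\phi(t,0,y,u)\|,$$
where $u$ ranges over such inputs. This is a metric between $\|x-y\|$ and $k\|x-y\|$, and is therefore continuous. Concatenating inputs gives
$$W\bigl(\phi(t,0,x,u),\phi(t,0,y,u)\bigr)\le e^{bt}W(x,y). \tag{17}$$
By (5) and (17), neither $\Theta_w$ nor its inverse increases $W$. Hence $W$ is $\Gamma$-invariant. Since $\Gamma$ is abelian and transitive, $p(w):=W(\Theta_wx,x)$ is independent of $x$, and $W(x,y)=p(h(x)-h(y))$.

Let $u_\varepsilon$ be the input in (5) for $\gamma=\Theta_w$. Compare it with the zero input, and continue both by a common input after time $\varepsilon$. Then (2) gives
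$$W\bigl(\phi(\varepsilon,0,x,u_\varepsilon),\phi(\varepsilon,0,x,0)\bigr)\le k\ell e^{|b|\varepsilon}\|w\|_{\mathcal U}.$$
Hence $p(w)\le k\ell\|w\|_{\mathcal U}$. The function $p$ is even, subadditive, and Lipschitz. Therefore
$$\|w\|_*:=\lim_{s\to0^+}\frac{p(sw)}s=\sup_{s>0}\frac{p(sw)}s$$
exists and is a seminorm satisfying the second condition of (4). Dividing
$$\|\Theta_{sw}x-x\|\le p(sw)\le k\|\Theta_{sw}x-x\|$$
by $s$ and letting $s\to0^+$ gives the first condition. In particular, $\|\cdot\|_*$ is a norm.

Finally, let $\psi_t$ be the time-$t$ map of $F$. Inequality (17) with $u=0$ reads
$$p\bigl(\psi_t(z+sw)-\psi_t(z)\bigr)\le e^{bt}p(sw).$$
Since $p$ is Lipschitz, dividing by $s$ and letting $s\to0^+$ gives $\|\mathsf D\psi_t(z)\|_*\le e^{bt}$. Taking the right derivative at $t=0$ gives $\mu_*(\mathsf DF(z))\le b$. ∎
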